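# Hiding a Cluster: A Near-Optimal Sample Lower Bound for Mixtures of Bounded Covariance Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to cluster a uniform mixture of $k$ distributions on $\mathbb R^d$ whose covariances satisfy $\Sigma_i\preceq\sigma_i^2I_d$ and whose means are $C\sqrt k(\sigma_i+\sigma_j)$ apart. Diakonikolas, Kane, Lee and Pittas recover every cluster from $\tilde O(dk^2)$ samples. The best previous lower bound is the one for spherical Gaussians, $\tilde\Omega(d/k+k)$. We show that the answer is $\tilde\Theta(d)$ whenever $\log^3d\le k\le\sqrt d/\log^2d$:

- With $o(d/\log^3d)$ samples, an entire cluster can be hidden. No algorithm, whatever its running time, finds a cluster-sized set containing 1% of it, even if allowed exponentially many guesses. The samples are i.i.d. and uncorrupted.
- With $O(d\log d)$ samples, an inefficient estimator recovers every cluster, even under adversarial corruption.

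Thus, in a regime where Gaussian mixtures are only believed to be computationally hard, bounded covariance mixtures are information-theoretically impossible to cluster. The construction exploits the fine-grained form of the separation. It plants the tails of low-variance components inside high-variance clusters, so that the hidden points appear to belong to those clusters. Moment matching then conceals the planted points.

## 1 Introduction

Clustering a mixture means grouping samples by the component that generated them. When the components are only assumed to have bounded covariance, the separation needed for this task is well understood. For $k$ equally weighted components, [DKK+22] showed that a distance of order $\sqrt k\max_i\sigma_i$ between the means suffices. Diakonikolas, Kane, Lee and Pittas [DKLP23] weakened this to the following fine-grained condition.

**Definition 1.1 (Separated mixture).** A mixture $D=\frac1k\sum_{i=1}^kP_i$ on $\mathbb R^d$ is *$C$-separated* if there are $\sigma_i>0$ such that $\mathrm{Cov}(P_i)\preceq\sigma_i^2I_d$ and the means satisfy
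$$\|\mu_i-\mu_j\|\ge C\sqrt k\,(\sigma_i+\sigma_j)\qquad\text{for all }i\ne j.\tag{1}$$
Given $n$ samples, $S_i\subseteq[n]$ denotes the indices of those drawn from $P_i$.

For a large constant $C$, Theorem 1.1 of [DKLP23] uses $\tilde O(dk^2)$ samples to find sets $B_i$ with $|S_i\triangle B_i|\le0.045\,n/k$ for every $i$.

**Motivation: The sample complexity at optimal separation.** The factor $\sqrt k$ in (1) cannot be improved, but the sample size is another matter. The theorem of [DKLP23] also estimates each mean to within $O(\sigma_i)$, which takes $\Omega(dk)$ samples even if the labels are given. Recovering the labels alone can be far cheaper. For identity-covariance Gaussians at the same separation, $\tilde\Theta(d/k+k)$ samples are necessary and sufficient [EGV24]. This leads to the question:

> *How many samples are needed to recover every cluster of a separated mixture? In particular, do heavy tails carry any statistical cost once the separation is large enough to accommodate them?*

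We answer the first question up to logarithmic factors, and find that the cost is a factor of nearly $k$.

**Failure of the Gaussian argument.** The Gaussian threshold is the one at which a fresh point $y$ can be classified from *labeled* samples. Informally, heavy tails do not make that problem harder. When all $\sigma_i=1$, the inner product of $y$ with a sample of $P_i$ has variance about $d$, and its mean is needed to within about $k$. A median of means achieves this with $\tilde O(d/k^2)$ samples per cluster. A stronger lower bound must therefore use the uncertainty in many labels at once.

### 1.1 Our results

**Theorem 1.2 (A cluster can be hidden).** For all $C\ge1$ and $\gamma\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $d$. Suppose that
$$\log^3d\le k\le\frac{\sqrt d}{\log^2d}\qquad\text{and}\qquad k\le n\le\frac{c\,d}{\log^3d}.$$
Let $\mathcal A$ be any randomized algorithm that receives $n$ points of $\mathbb R^d$ and outputs at most $2^{n/k}$ subsets of $[n]$, each of size at most $2n/k$. Then there is a $C$-separated mixture of $k$ components such that, on $n$ i.i.d. samples, with probability at least $1-\gamma$ every output set $B$ satisfies
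$$|B\cap S_1|\le\gamma\, n/k.$$

The parameters $\sigma_i$ of the hard mixtures take two constant values and may be revealed to the algorithm.

Once $n\gg k\log k$, all clusters have size close to $n/k$. Theorem 1.2 then rules out accurate clustering. It also rules out the *accurate refinements* of [DKLP23, Definition 1.2] with $\alpha=1/k$, which for uniform weights have one set per cluster.

The lower bound is tight up to logarithmic factors.

**Theorem 1.3 (Nearly matching upper bound).** There are an absolute constant $C$ and an estimator with the following property. Let $2\le k\le\sqrt d$ and $n\ge Cd\log d$. Draw $n$ samples from a $C$-separated mixture, and let an adversary inspect them and replace up to $0.01\,n/k$ of them. With probability at least $1-1/d$, the estimator outputs a partition $B_1,\dots,B_k$ that, up to relabeling, satisfies $|S_i\triangle B_i|\le0.03\,n/k$ for every $i$.

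We note three limitations. The estimator of Theorem 1.3 is not efficient. Theorem 1.2 concerns recovering every cluster, as [DKLP23] does, and not the average misclassification rate. Finally, the construction needs two different scales $\sigma_i$, and we do not know whether the bound holds under separation $C\sqrt k\max_i\sigma_i$.

### 1.2 Technical overview

We ignore logarithmic factors here. The mixture is built in a latent space and mapped to $\mathbb R^d$ by a Gaussian matrix, so the samples reveal at most their latent inner products. It has one *hidden* component, about $k/2$ *hosts*, and about $k/2$ *donors*.

A host consists of sparse nonnegative vectors with about $k$ nonzero coordinates. Call two samples neighbors if their supports intersect. Each host sample has about $\lambda=nk/d$ neighbors, and these are the only evidence that it belongs to the host.

Each hidden sample impersonates a member of a random host. It does so by having the correct inner product with each of its would-be neighbors. Those neighbors are not true members of the host: they are drawn from the tails of the donors. The $n/k$ hidden samples need $\lambda n/k$ such neighbors in total, which is an $n/d$ fraction of the data. The donors' tails can supply a small constant fraction. This is where the threshold $n\approx d$ comes from.

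Three obstacles remain.

First, the hidden component must have bounded covariance. We give each of its coordinates a rare, large negative value that cancels the mean of that coordinate. For most hidden samples, none of these values is observed.

Second, this cancellation is affordable only if the planted neighbors come from few enough atoms. Those atoms are occasionally sampled twice, which could expose them. We scatter additional atoms throughout the hosts, and choose all atom weights by moment matching so that the collision statistics are the same everywhere.

Third, a donor's tail points must retain the donor's mean as a visible *tag*, or the donor's variance becomes too large. To blend in with them, true host members carry random tags as well. This raises the hosts' variance to a large constant times the donors' variance. Fine-grained separation allows this, since we can move the hosts apart without moving the donors apart. The hidden component cannot afford tags, so each host also has a few untagged members, called *decoys*. The hidden samples are lost among the decoys.

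### 1.3 Related work

**Mixture models.** The closest works are [DKLP23] and its predecessors [DKK+22, BKK22]. They concentrate on separation and running time. Misclassification rates beyond sub-Gaussian noise are studied in [JFK24, DGGT24]. We know of no earlier lower bound for label recovery in the present model that exceeds the Gaussian one.

**High-dimensional Gaussian clustering.** For identity-covariance Gaussians at distance $\Delta$, Even, Giraud and Verzelen [EGV24] locate the information threshold at $\Delta^2\asymp\max\{\log k,\sqrt{dk\log k/n}\}$; see also [BMV+18]. For $d\ge n$, they prove a low-degree *computational* barrier at $\Delta^2\approx\min\{\sqrt{dk^2/n},\sqrt d\}$, which is extended in [EGV25, CV26]. When $\Delta^2\asymp k$, this barrier covers $n\ll d$ and $k\ll\sqrt d$. Up to logarithms, that is exactly the range of Theorem 1.2, which is unconditional.

**Techniques.** Poissonization combined with moment matching comes from lower bounds for support size estimation [RRSS09, VV11, WY19]. Lemma 2.3 is a variant of the constructions in that literature. The upper bound uses a union bound in the style of sample compression [LW86].

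### 1.4 Organization

Section 2 collects standard facts. Section 3 gives the construction and derives Theorem 1.2 from two propositions, which are proved in Sections 4 and 5. Section 6 proves Theorem 1.3.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $|\nu|$ for the total mass of a measure $\nu$. Logarithms are natural. The notation $O(\cdot)$ hides absolute constants, and $O_\kappa(\cdot)$ hides constants depending only on $\kappa$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$, uniformly in $k$ and $n$.

### 2.2 Useful facts

**Fact 2.1 (Matrix Chernoff; a consequence of [Tro12, Theorem 1.1]).** Let $Y$ be a sum of independent positive semidefinite $d'\times d'$ matrices, each of norm at most $R$, with $\|\mathbb EY\|\le\mu$. Then $\Pr[\|Y\|>2\mu+tR]\le d'e^{-t}$ for all $t>0$. By binomial approximation, the same holds for a sum over a marked Poisson process.

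**Fact 2.2 (Gaussian maps; [Gor85] and Gaussian concentration).** Let $G$ have $d$ rows and i.i.d. $\mathcal N(0,1/d)$ entries. For fixed $\Sigma\succeq0$ and $v$, with probability $1-e^{-\Omega(d)}$,
$$\|G\Sigma G^\top\|=O(\|\Sigma\|+\mathrm{tr}(\Sigma)/d)\qquad\text{and}\qquad\|Gv\|\ge\|v\|/2.$$

We use thinning, marking and the Mecke formula for Poisson processes [LP17]. We also use that the total variation distance between two Poisson processes is at most the $\ell_1$ distance between their intensities.

The following lemma is proved in Appendix A.

**Lemma 2.3 (Moment matching).** Let $0<\eta\le1/20$, $0<x_{\max}\le1$, and let $L\ge1$ be an integer. Put $J=[\eta x_{\max}/(2L^2),\,x_{\max}]$. There are $\zeta\in[0,4\eta]$ and finitely supported measures $\nu_0,\nu_1$, each of mass $1+\zeta$, such that:

1. $\nu_0$ has mass $1$ at $0$ and mass $\zeta$ on $J$, while $\nu_1$ is supported on $J$.
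2. The functions $\psi_i(s)=\int\frac{e^{-x}x^{s-1}}{s!}\,d\nu_i(x)$ satisfy $\sum_{s\ge1}|\psi_0(s)-\psi_1(s)|\le2e^2x_{\max}^{L+1}$.

## 3 Main construction and result

We first fix a large integer $\kappa$ depending on $C$, then a small $c$ depending on $\kappa$ and $\gamma$, and finally let $d$ be large. There are $q=\lfloor(k-1)/2\rfloor$ hosts and $q'=k-1-q$ donors. Set
$$L=\lceil\log d\rceil,\qquad\eta=\kappa^{-2},\qquad b=\sqrt{\kappa k},\qquad r=\kappa^2k,\qquad N=\Big\lfloor\frac d{rL}\Big\rfloor,$$
$$m=\frac{3cd}{kL^3},\qquad M=\frac{\eta N}r,\qquad p=\frac{32L^2}{\eta k},\qquad x_{\max}=\frac{mk}d=\frac{3c}{L^3}.$$
The assumptions on $k$ give
$$Nr\le\frac dL,\qquad M=\Omega_\kappa(L^3),\qquad p=o(1),\qquad\lambda:=\frac{mr}N=O_\kappa\Big(\frac{ck}{L^2}\Big).\tag{2}$$
Let $\zeta,\nu_0,\nu_1$ be given by Lemma 2.3.

**Patterns.** A *pattern* is a tuple $T=(h;T_1,\dots,T_r)\in[q]\times[N]^r$, where $h$ is called its host. Let $U$ be the uniform measure on patterns, normalized to have mass $1$ on each host. With orthonormal vectors $e_{h,i,v}$, define
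$$\phi(T)=\sqrt N\sum_{i=1}^re_{h,i,T_i}.$$
Then $\|\phi(T)\|^2=Nr$. For a uniform pattern of host $h$, the vector $\phi(T)$ has covariance at most $I$, and its mean $\bar\phi_h$ satisfies $\|\bar\phi_h\|^2=r$.

The *overlap* $\mathrm{ov}(T,T')=\langle\phi(T),\phi(T')\rangle/N$ counts common coordinates. Two patterns *meet* if their overlap is positive. For fixed $T$ and every integer $s\ge1$,
$$U\{T':\mathrm{ov}(T,T')\ge s\}\le(r/N)^s,\qquad\int\mathrm{ov}(T,T')^2\,dU(T')\le2r/N.\tag{3}$$

**Masks and atoms.** Draw a Poisson process of patterns with intensity $M\cdot U$. Its points $\tau$ are the *masks*. A pattern is *blocked* if it meets some mask. Put $\nu_T=\nu_1$ if $T$ is blocked, and $\nu_T=\nu_0$ otherwise.

Given the masks, draw a Poisson process of *atoms* $a=(T_a,x_a)$ on $\{x>0\}$, with intensity $m\,U(dT)\,\nu_T(dx)/x$.

Enlarge the latent space by further orthonormal vectors: $g_j$ for each $j\in[q']$, and $f_{a,1},\dots,f_{a,L}$ for each atom $a$. Number the masks that meet $a$. If $\tau$ is the $i$-th of them, write $f_{a,\tau}=f_{a,\min(i,L)}$.

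**The latent population.** A *latent point* is a vector $u$ together with a *padding* $\omega\ge0$. We define a finite measure $\Lambda$ on latent points as the sum of five parts. The index $j\in[q']$ is called the *tag*. For light points and atom points, it is uniformly random.

| Kind | Mass | Vector $u$ | Padding $\omega$ |
|---|---|---|---|
| core | $m_0$ for each $j$ | $bg_j$ | $0$ |
| light point | $mU$ on unblocked $T$ | $\phi(T)+bg_j$ | $d$ |
| atom point | $x_a$ for each atom $a$ | $\phi(T_a)+bg_j+\sqrt{d/L}\sum_{i=1}^Lf_{a,i}$ | $0$ |
| decoy | $(Lm/q)U$ on all $T$ | $\phi(T)$ | $d$ |
| forgery | $m/(qM)$ for each mask $\tau$ | see (4) | $(Nr+d-\lVert u\rVert^2)_+$ |

Here $m_0>0$ is defined by $q'm_0+q(1+\zeta)m=(1-3\eta)km$. A forgery with mask $\tau$ has vector
$$u=N\sqrt{L/d}\sum_{a\text{ meeting }\tau}\mathrm{ov}(\tau,T_a)\Big(1-\frac{\chi_a}p\Big)f_{a,\tau},\tag{4}$$
where the *coins* $\chi_a$ are independent Bernoulli$(p)$ variables. Tags and coins are fresh for each draw from $\Lambda$.

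**The distribution.** Draw a matrix $G$ as in Fact 2.2, once and for all. Let $D$ be the law of
$$Gu+\sqrt{\omega/d}\;Z,\qquad(u,\omega)\sim\Lambda/|\Lambda|,\quad Z\sim\mathcal N(0,I_d).$$
Thus $D$ is a random distribution on $\mathbb R^d$. We prove two statements about it.

**Proposition 3.1.** W.h.p., $D$ is a $C$-separated mixture of $k$ components whose first component consists only of forgeries.

**Proposition 3.2.** Run $\mathcal A$ on $n$ samples from $D$. With probability at least $1-\gamma/2-o(1)$ over $D$, the samples and $\mathcal A$, every output set contains at most $\gamma n/k$ forgeries.

*Proof of Theorem 1.2.* Both conclusions hold together with probability at least $1-\gamma/2-o(1)$. By averaging, some realization of $D$ satisfies the conclusion of Proposition 3.1 and makes that of Proposition 3.2 hold with probability at least $1-\gamma$. ∎

We end the section with the properties of $\Lambda$ that both proofs use. A *Poisson sample* is a Poisson process with intensity $\Lambda$.

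**Lemma 3.3.** W.h.p., the following hold.

- (a) Each host has $(1\pm\eta)M$ masks, and its blocked patterns have $U$-measure at most $2\eta$.
- (b) Each atom meets at most $L$ masks, each with overlap at most $L$.
- (c) $|\Lambda|=(1-3\eta+o(1))km$.
- (d) For each mask, the vector (4) satisfies $\mathbb E_\chi\|u\|^2\le d$. Every forgery in a Poisson sample satisfies $\|u\|^2\le d$.

*Proof.* Part (a) follows from Poisson concentration, (2) and (3).

For (b), the atoms can be coupled to lie inside a Poisson process that is independent of the masks, by replacing $\nu_T$ with $\nu_0+\nu_1$. That process has expected size $O_\kappa(dL^2)$. The number of masks meeting a fixed pattern is Poisson with mean at most $\eta$, so it exceeds $L$ with probability at most $\eta^L\le d^{-3}$. The expected number of masks whose overlap with that pattern exceeds $L$ is at most $M(r/N)^{L+1}\le d^{-3}$. A union bound gives (b).

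For (c), condition on the masks. Light points and atom points together have expected mass $q(1+\zeta)m$ and variance at most $2qm$. By (a), decoys and forgeries have mass $O(Lm)=o(km)$.

For (d), condition on the masks, fix a mask $\tau$, and consider
$$Y=\frac{LN^2}d\sum_a\min\{\mathrm{ov}(\tau,T_a),L\}^2\,y_a.$$
Here $y_a$ is $(1-\chi_a/p)^2$ for the second assertion, and the expectation of this quantity for the first. In both cases $\mathbb Ey_a\le1/p$ and $y_a\le1/p^2$. By Lemma 2.3, the patterns of the atoms have intensity at most $\frac{4dL^2}{\eta k}U$. Hence (2) and (3) give
$$\mathbb EY\le\frac{LN^2}d\cdot\frac{4dL^2}{\eta k}\cdot\frac{2r}N\cdot\frac1p\le\frac{8L^2d}{\eta kp}=\frac d4.$$
Each summand is at most $dL/(rp)^2\le d/L^3$. By Fact 2.1, $\Pr[Y>d]\le e^{-L^2}$. The expected numbers of masks and of sampled forgeries are at most $d$, and the number of forgeries sampled from a mask is independent of the atoms. A union bound, together with (b), gives (d). ∎

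## 4 The distribution is a separated mixture

In this section we prove Proposition 3.1, working on the event of Lemma 3.3. Let $m'=|\Lambda|/k=(1-3\eta+o(1))m$. We split $\Lambda$ into $k$ parts of mass $m'$.

- The **hidden component** is the forgery measure, scaled down to mass $m'$. By Lemma 3.3(a) the forgeries have mass $(1\pm\eta)m$, so at most $5\eta m$ is left over.
- **Host $h$** receives all its decoys, which have mass $o(m)$. It also receives the multiple of its light measure that brings the total to $m'$. The light mass of a host lies in $[(1-2\eta)m,m]$, so this is possible, and at most $4\eta m$ is left over.
- **Donor $j$** receives its core, all atom points with tag $j$, all leftover light points with tag $j$, and a $1/q'$ share of the leftover forgeries. The donors have equal masses, which must therefore be $m'$.

Assign to these components the *centers* $\bar\mu=0$, $\bar\mu=\bar\phi_h$ and $\bar\mu=bg_j$, respectively.

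**Lemma 4.1.** W.h.p., $\|\mathbb E(u-\bar\mu)(u-\bar\mu)^\top\|$ is $O(1)$ for the hidden component and for every donor, and is $O(\kappa)$ for every host. Moreover, every component satisfies $\mathbb E[\|u-\bar\mu\|^2+\omega]=O(d)$.

*Proof.* The last assertion follows from the table and Lemma 3.3(d). For the rest, we repeatedly use $(v+w)(v+w)^\top\preceq2vv^\top+2ww^\top$.

**Hidden component.** Given the mask, the coordinates in (4) are independent and centered. By Lemma 3.3(b), different masks use different basis vectors. The second moment matrix is therefore diagonal, with entries at most
$$\frac2{qM}\cdot\frac{LN^2}d\cdot\frac{L^2}p\le\frac{2L^2}{q\eta p}=\frac k{16q}\le1.$$

**Hosts.** The law of the pattern has density at most $2$ with respect to $U$, so $\phi(T)-\bar\phi_h$ has second moment at most $2I$. The tag vector $bg_j$ has second moment at most $(b^2/q')I=O(\kappa)I$.

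**Donors.** Fix a host $h$. Let $R\le2mU$ be any measure on its patterns with $|R|\le6\eta m$. Since $\eta r=k$,
$$\Big\|\int\phi\phi^\top dR\Big\|\le4m+2|R|\,\|\bar\phi_h\|^2\le16mk.\tag{5}$$
This applies to the leftover light measure of $h$. Given the masks, it also applies to the expected weight measure of the atoms of $h$, whose mass is at most $(\zeta+2\eta)m$.

Each matrix $x_a\phi(T_a)\phi(T_a)^\top$ has norm at most $x_{\max}Nr\le mk/L$. For a given host, these matrices act on a space of dimension $Nr\le d$. By Fact 2.1 with $t=3L$, w.h.p. their sum has norm at most $35mk$ for every host.

Different hosts use orthogonal subspaces, and donor $j$ receives a $1/q'$ share of each of these measures. The $\phi$-parts of its light points and atom points therefore contribute $O(mk/(q'm'))=O(1)$. The tags of these points cancel against the center.

The vectors $\sqrt{d/L}\sum_if_{a,i}$ are orthogonal for different atoms and have squared norm $d$. They contribute at most $x_{\max}d/(q'm')=O(1)$.

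Finally, the leftover forgeries have probability $O(\eta/k)$ in donor $j$. They contribute $O(\eta/k)(1+b^2)=O(1)$. ∎

*Proof of Proposition 3.1.* A component with latent covariance $\Sigma$ has covariance $G\Sigma G^\top+(\mathbb E\omega/d)I_d$ in $\mathbb R^d$. By Lemma 4.1 and Fact 2.2, there is an absolute constant $A$ such that w.h.p. we may take $\sigma_i=A$ for the hidden component and the donors, and $\sigma_i=A\sqrt\kappa$ for the hosts.

By Lemma 4.1, each latent mean is within $O(\sqrt\kappa)$ of its center. The centers are orthogonal, with norm $0$ for the hidden component, $\sqrt{\kappa k}$ for donors, and $\kappa\sqrt k$ for hosts. By Fact 2.2, w.h.p. every two means in $\mathbb R^d$ are at distance $\Omega(\sqrt{\kappa k})$. If one of them belongs to a host, the distance is $\Omega(\kappa\sqrt k)$. In both cases it is $\Omega(\sqrt\kappa)\cdot\sqrt k(\sigma_i+\sigma_j)$, which gives (1) for large $\kappa$. ∎

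## 5 The forgeries cannot be found

In this section we prove Proposition 3.2. Draw a Poisson sample, order it at random, and keep its first $n$ points. W.h.p. it has at least $km/2\ge n$ points. Whenever it has at least $n$, the kept points are i.i.d. from $\Lambda/|\Lambda|$. It therefore suffices to analyze this experiment.

Given the latent points $(u_y,\omega_y)$ of the sample, define
$$\Gamma_{yy'}=\langle u_y,u_{y'}\rangle+\omega_y\mathbf 1[y=y'].$$
Averaging over $G$ and the vectors $Z$, the $d$ coordinates of the data are independent $\mathcal N(0,\Gamma/d)$ vectors. So the input to $\mathcal A$ can be generated from $\Gamma$ alone.

### 5.1 What the sample reveals

The samples drawn from one atom form a *group*, and each light sample forms a group of size one.

A *candidate* is a sampled decoy or a mask that is sampled at least once. A mask sampled at least twice is *repeated*, and all other candidates are *single*. A single candidate is *quiet* if it meets no other candidate and, in case it is a forgery, its coins on all the groups it meets are $0$.

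Let the *record* $W$ consist of the following:

1. the order, patterns and tags of all samples, their division into cores, groups and candidates, and which candidates are quiet;
2. for each candidate that is not quiet, whether it is a decoy, and if it is not, the coins of its samples on the groups;
3. the patterns of the unsampled atoms that meet repeated masks, and the coins of the repeated masks' samples on these atoms.

The record does not specify which quiet candidates are forgeries, or which groups are light.

**Lemma 5.1.** On the event of Lemma 3.3, $\Gamma$ is a function of $W$.

*Proof.* Entries involving a core are determined by the tags. For two samples in groups, possibly the same sample, the entry is
$$\langle\phi(T),\phi(T')\rangle+b^2\,\mathbf 1[\text{same tag}]+d\,\mathbf 1[\text{same group}].$$
This holds whether the groups are light or come from atoms.

A decoy with pattern $T$ has diagonal entry $Nr+d$. Its entry with a group sample or another decoy is $\langle\phi(T),\phi(T')\rangle$. Its entry with a forgery is $0$.

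A forgery with mask $\tau$ also has diagonal entry $Nr+d$, by Lemma 3.3(d). Every group that meets $\tau$ has a blocked pattern, so it comes from an atom $a$. By (4), the entry with a sample of that group is $(1-\chi_a/p)\langle\phi(\tau),\phi(T_a)\rangle$. Entries between forgeries with the same mask are determined by items 2 and 3. All its other entries vanish, using Lemma 3.3(b) for forgeries with other masks.

In particular, a quiet candidate has the same row of $\Gamma$ whether it is a decoy or a forgery. ∎

### 5.2 Removing the dependence on the masks

Condition on the masks. An atom of weight $x$ is sampled $s$ times with probability $e^{-x}x^s/s!$. Hence the pairs (pattern, size) of the groups form a Poisson process. Its intensity is $m\psi_1(s)\,U(dT)$ on blocked patterns and $m\psi_0(s)\,U(dT)$ elsewhere, where the light samples account for the mass of $\nu_0$ at $0$. The unsampled atoms form an independent Poisson process.

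Define the *ideal experiment* by drawing the groups with intensity $m\psi_0(s)\,U(dT)$ everywhere. All else is generated as before: masks, unsampled atoms, candidates, cores, tags and the order. Each sampled forgery receives an independent coin for each group and each unsampled atom that it meets.

By Lemma 2.3, the two experiments are at total variation distance at most
$$qm\cdot2e^2x_{\max}^{L+1}=o(1).\tag{6}$$

**Lemma 5.2.** In the ideal experiment:

- (a) Given $W$, the quiet candidates are forgeries independently, each with probability at most $1/L$.
- (b) The expected number of sampled forgeries that are not quiet is $O_\kappa(c)\,m$.

*Proof.* Each mask is sampled Poisson$(\rho)$ times, where $\rho=m/(qM)=\lambda/(\eta q)$. The masks sampled exactly once form a Poisson process with intensity $e^{-\rho}(m/q)U$, independent of the other masks. The decoys have intensity $L(m/q)U$. Thus, given the patterns of the single candidates, these are forgeries independently, each with probability $e^{-\rho}/(L+e^{-\rho})\le1/L$.

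These indicators are independent of the repeated masks, cores, tags and order. In the ideal experiment they are also independent of the groups. They are independent of item 3 as well, because a pattern that meets a repeated mask is blocked regardless of the other masks.

Condition on all of this information and on the coins of the repeated masks' samples. The rest of $W$ is produced separately for each single candidate, from its own indicator and its own coins. So the indicators remain independent. A single candidate that meets no other candidate is certainly quiet if it is a decoy. Learning that it is quiet can therefore only lower the probability that it is a forgery. This proves (a).

For (b), the expected number of sampled forgeries is $m$. We bound the chance that a given one fails to be quiet, using the Mecke formula and (3):

- Its mask is repeated with probability at most $\lambda/(\eta q)$.
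- It meets another candidate with probability at most $(L+1)\lambda/q$.
- It has a coin equal to $1$ on some group with probability at most $2\lambda p$, since $\sum_s\psi_0(s)\le2$.

By (2), each of these is $O_\kappa(c)$. ∎

*Proof of Proposition 3.2.* By Lemma 5.1 and (6), at a cost of $o(1)$ in probability, we may work in the ideal experiment with an output that is a randomized function of $W$. (If the matrix computed from $W$ is not positive semidefinite, or the sample has fewer than $n$ points, give $\mathcal A$ a fixed input.)

If the Poisson sample has at least $km/2$ points, each point is kept with probability at most $2n/(km)$. By Lemma 5.2(b) and Markov's inequality, more than $\gamma n/(2k)$ non-quiet forgeries are kept with probability at most $O_\kappa(c/\gamma)+o(1)$. For small $c$, this is at most $\gamma/2+o(1)$.

Now condition on $W$ and on the output. Each output set has at most $2^{2n/k}$ subsets. By Lemma 5.2(a), some output set contains at least $\gamma n/(2k)$ quiet forgeries with probability at most
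$$2^{n/k}\cdot2^{2n/k}\cdot L^{-\gamma n/(2k)}=\big(8L^{-\gamma/2}\big)^{n/k}=o(1).$$
Outside these two events, every output set contains at most $\gamma n/k$ forgeries. ∎

## 6 A nearly matching upper bound

In this section we prove Theorem 1.3. It is independent of Sections 3–5 and reuses some letters. We give deterministic conditions that hold for the uncorrupted sample, and show that they determine the clustering.

Let $\beta$ be a sufficiently small absolute constant, and let $C$ be sufficiently large in terms of $\beta$. The symbol $\lesssim$ hides constants depending only on $\beta$. Set
$$m=n/k,\qquad K=8/\beta,\qquad s=\lceil\beta^2m/\log(2k)\rceil,\qquad t=\lfloor\beta^2m/k\rfloor.$$
The hypotheses of Theorem 1.3 give $s\ge d/k$ and $m/k\lesssim t\le s$.

### 6.1 Regular data sets

A *labeled data set* consists of points $X_a$ with labels $z_a\in[k]$, for $a\in[n]$, together with parameters $(\mu_i,\sigma_i)$ satisfying (1). Write $S_i=\{a:z_a=i\}$ and $\xi_a=(X_a-\mu_{z_a})/\sigma_{z_a}$.

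An index $a$ *leans toward* $i\ne z_a$ if
$$\langle X_a-\mu_{z_a},\,\mu_i-\mu_{z_a}\rangle>\tfrac14\|\mu_i-\mu_{z_a}\|^2.$$
A vector is *short* if it is a multiple of $\sum_{a\in A}X_a-\sum_{a\in A'}X_a$ for multisets $A,A'$ of at most $s$ indices each.

**Definition 6.1.** A labeled data set is *regular* if:

1. $\big||S_i|-m\big|\le\beta m$ for every $i$.
2. There is a set $H$, missing at most $\beta m$ indices of each $S_i$, with $\sum_{a\in H}\xi_a\xi_a^\top\preceq KnI$. Moreover, each $a\in H$ has $\|\xi_a\|^2\le Kd$, and the projection of $\xi_a$ on the span of the means has squared norm at most $Kk$.
3. For every $i$, at most $\beta m$ indices lean toward $i$.
4. For every short $v$, at most $\beta m$ indices of each $S_i$ have $\langle\xi_a,v\rangle^2>K\|v\|^2$, and at most $\beta m$ indices in total have $\langle\xi_a,v\rangle^2>Kk\|v\|^2$.

**Lemma 6.2.** The uncorrupted sample is regular with probability at least $1-1/d$.

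*Proof.* Item 1 follows from a Chernoff bound.

For item 2, let $H$ contain the indices that satisfy the two norm bounds. By Markov's inequality, $\mathbb E|S_i\setminus H|\le\beta m/4$, and Fact 2.1 bounds this count. By the same fact, the matrix inequality fails with probability at most $de^{-n/(2d)}$.

For item 3, Chebyshev's inequality and (1) bound the expected count by $16m/C^2$, and we apply Fact 2.1 again.

For item 4, fix $A,A'$ and condition on the at most $2s\le\beta m/2$ samples that they index. Each other index contributes to a given one of the $k+1$ counts independently, with probability at most $1/(Kk)$. That count therefore exceeds $\beta m$ with probability at most $e^{-\beta m/4}$. The number of pairs $(A,A')$ is at most
$$\binom{n+s}s^2=e^{O(\beta^2\log(1/\beta)m)}\le e^{\beta m/8}.$$

Since $m\ge C\sqrt d\log d$, the failure probabilities sum to at most $1/d$. ∎

**Lemma 6.3.** If two regular labeled data sets have the same points outside a set of $0.02m$ indices, then up to relabeling their clusters satisfy $|S_i\triangle S_i'|\le0.03m$ for all $i$.

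*Proof of Theorem 1.3.* The estimator picks any regular labeled data set that differs from its input in at most $0.01m$ points, and outputs its clusters. By Lemma 6.2, the uncorrupted sample is a valid choice. By Lemma 6.3, every valid choice is accurate. ∎

### 6.2 Proof of Lemma 6.3

Primes refer to the second data set. Let $\mathcal I$ be the set of indices where the points agree. Put
$$\rho_i=\sqrt k\,\sigma_i,\qquad\rho_j'=\sqrt k\,\sigma_j',\qquad F_j=S_j'\cap H'\cap\mathcal I.$$
Then $|F_j|\ge0.9m$. Call $S_i$ and $S_j'$ *partners* if $|S_i\cap S_j'\cap\mathcal I|\ge3\beta m$. Each claim below also holds with the two data sets exchanged. We repeatedly use the following consequence of item 2:
$$\Big\|\sum_{a\in A}\pm\xi_a\Big\|\le\sqrt{Kn|A|}\qquad\text{for every set }A\subseteq H\text{ and all signs.}\tag{7}$$

**Claim 6.4.** Let $S_i$ and $S_l'$ be partners, and let $e=\mu_i-\mu_l'$. Then $\|e\|\lesssim\rho_i+\rho_l'$. Moreover, for any $j$, after discarding $2t$ indices of $F_j$, all remaining $a,a'\in F_j$ satisfy
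$$|\langle X_a-X_{a'},e\rangle|\lesssim\rho_j'(\rho_i+\rho_l').$$

*Proof.* Every $a\in S_i\cap S_l'\cap\mathcal I$ satisfies $e=\sigma_l'\xi_a'-\sigma_i\xi_a$. At least $\beta m$ of these indices lie in $H\cap H'$. Averaging over them and using (7) gives the first bound.

For the second, let $A,A'\subseteq F_j$ be the $t$ indices with the largest and the $t$ indices with the smallest values of $\langle X_a,e\rangle$, and discard them. The vector $v=\sum_AX_a-\sum_{A'}X_a$ is short in both data sets. By (7), $\|v\|\le\sigma_j'\sqrt{2Knt}$.

By item 4, some $a\in S_i\cap S_l'\cap\mathcal I$ has both $\langle\xi_a,v\rangle^2$ and $\langle\xi_a',v\rangle^2$ at most $K\|v\|^2$. Hence $\langle e,v\rangle\lesssim(\sigma_i+\sigma_l')\|v\|$. The remaining values of $\langle X_a,e\rangle$ lie in an interval of length at most $\langle e,v\rangle/t$. Since $\sqrt{n/t}\lesssim k$, the claim follows. ∎

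The next claim excludes the kind of impersonation used in the lower bound.

**Claim 6.5.** For each $j$, at most $8\beta m$ indices of $F_j$ lie in clusters $S_i$ that have a partner but are not partners of $S_j'$.

*Proof.* For each such $i$, fix a partner $S'_{l(i)}$, so that $l(i)\ne j$. Discard from $F_j$ the indices given by Claim 6.4 for all the pairs $(i,l(i))$. There are at most $2tk\le\beta m$ of them. Let $Y$ be the set of remaining indices counted by the claim, and assume that it is nonempty.

By item 3, at most $\beta m|Y|$ ordered pairs $(a,a')\in Y^2$ have $a$ leaning toward $z_{a'}$. So some $a^*\in Y$ occurs in at most $2\beta m$ such pairs. Put $i^*=z_{a^*}$, $l^*=l(i^*)$ and $\theta=\rho_j'+\rho_{l^*}'$. Remove from $Y$ the indices that form such a pair with $a^*$, and also the fewer than $3\beta m$ indices in $S_{i^*}$. Call the result $Y'$. It suffices to show that $|Y'|\le2\beta m$.

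Take $a\in Y'$. Write $i=z_a$, $l=l(i)$, $\Delta=\|\mu_i-\mu_{i^*}\|$ and $\Delta'=\|\mu_l'-\mu_{l^*}'\|$. Then
$$\tfrac12\Delta^2\le\langle X_a-X_{a^*},\,\mu_i-\mu_{i^*}\rangle\lesssim\rho_j'\big(\Delta'+\rho_i+\rho_{i^*}+\rho_l'+\rho_{l^*}'\big).$$
The first inequality holds because neither index leans toward the other's cluster. For the second, write
$$\mu_i-\mu_{i^*}=(\mu_l'-\mu_{l^*}')+(\mu_i-\mu_l')-(\mu_{i^*}-\mu_{l^*}'),$$
and apply item 2 to the first term and Claim 6.4 to the other two.

By (1), $\rho_i+\rho_{i^*}\le\Delta/C$. If $l\ne l^*$, then (1) and Claim 6.4 give $\Delta'\le2\Delta$ and $\rho_l'\le\Delta$. If $l=l^*$, then $\Delta'=0$. In both cases $\Delta^2\lesssim\rho_j'(\Delta+\rho_{l^*}')$, so $\Delta\lesssim\theta$. Therefore
$$\rho_{z_a}\lesssim\theta\quad\text{and}\quad\|\mu_{z_a}-\mu_{l^*}'\|\lesssim\theta\qquad\text{for all }a\in Y'.\tag{8}$$

Let $w=\mu_j'-\mu_{l^*}'$, so that $\|w\|\ge C\theta$. Let $v$ be the average of $s$ independent uniform points of $F_j$, minus the corresponding average for $F_{l^*}$. By (7) and item 2,
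$$\mathbb E\|v-w\|^2\lesssim(k+d/s)(\sigma_j'+\sigma_{l^*}')^2\lesssim\theta^2.$$
So there is a vector $v$, short in both data sets, with $\langle w,v\rangle\ge C\theta\|v\|/2$.

Suppose that $|Y'|>2\beta m$. By item 4, some $a\in Y'$ has both $\langle\xi_a,v\rangle^2$ and $\langle\xi_a',v\rangle^2$ at most $Kk\|v\|^2$. Then (8) gives
$$\langle w,v\rangle=\langle\mu_j'-X_a,v\rangle+\langle X_a-\mu_{z_a},v\rangle+\langle\mu_{z_a}-\mu_{l^*}',v\rangle\lesssim\theta\|v\|.$$
This is a contradiction for large $C$. ∎

**Claim 6.6.** Every cluster has a partner.

*Proof.* Suppose not. By symmetry, assume that the second data set has $u\ge1$ clusters without a partner, and that the first has at most $u$. By Claim 6.5 and item 2, at least $um/2$ indices of $H\cap H'\cap\mathcal I$ lie in partnerless clusters of both data sets.

Let $\Pi$ project onto the span of the at most $2u$ means of the partnerless clusters. By item 2, the sum of $\|\Pi\xi_a\|^2+\|\Pi\xi_a'\|^2$ over these indices is at most $4uKn$. So at least $um/4$ of them have a summand of at most $16Kk$. For each of those, the labels $(i,j)$ satisfy
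$$\|\mu_i-\mu_j'\|=\|\Pi(\sigma_j'\xi_a'-\sigma_i\xi_a)\|\lesssim\max(\rho_i,\rho_j').$$

By (1), each $i$ occurs in at most one such pair with $\rho_i\le\rho_j'$. Likewise, each $j$ occurs in at most one such pair with $\rho_j'\le\rho_i$. There are thus at most $2u$ pairs, and one of them accounts for at least $m/8$ indices. That pair consists of partners, a contradiction. ∎

**Putting everything together.** By Claims 6.5 and 6.6, all but $9\beta m$ indices of $S_i\cap\mathcal I$ lie in partners of $S_i$. The same holds for each $S_j'$.

Suppose that $S_j'$ has two partners $S_i$ and $S_{i'}$. By (1) and Claim 6.4, $C(\rho_i+\rho_{i'})\lesssim\rho_i+\rho_{i'}+\rho_j'$, so $\rho_i,\rho_{i'}<\rho_j'$. Neither $S_i$ nor $S_{i'}$ can have a second partner, since the same argument would then give the opposite inequality. Hence $|S_j'|\ge2(1-10\beta)m-0.02m$, contradicting item 1.

By symmetry, the partners form a perfect matching. Matched clusters differ in at most $18\beta m+0.02m\le0.03m$ indices. ∎

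## Appendix A: Omitted proof from Section 2

*Proof of Lemma 2.3.* Take the nodes $x_j=x_{\max}(\eta+j^2)/(\eta+L^2)$ for $0\le j\le L$. They all lie in $J$. By Lagrange interpolation, every polynomial $f$ of degree at most $L$ satisfies
$$f(0)=\sum_{j=0}^L\ell_jf(x_j),\qquad\text{where}\quad\ell_j=\prod_{\substack{0\le i\le L\\i\ne j}}\frac{\eta+i^2}{i^2-j^2}.$$
We have $\ell_0>0$. For $j\ge1$,
$$|\ell_j|\le\frac{\eta e^{2\eta}}{j^2}\prod_{\substack{1\le i\le L\\i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{\eta e^{2\eta}}{j^2}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac{2\eta e^{2\eta}}{j^2}.$$
Hence $\zeta:=\sum_{\ell_j<0}|\ell_j|\le4\eta$. Define
$$\nu_0=\delta_0+\sum_{\ell_j<0}|\ell_j|\,\delta_{x_j},\qquad\nu_1=\sum_{\ell_j>0}\ell_j\,\delta_{x_j}.$$
Their moments of orders $0,\dots,L$ agree, so both have mass $1+\zeta$. Each higher moment differs by at most $2x_{\max}^{L+1}$. Expanding $e^{-x}$ gives
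$$\sum_{s\ge1}|\psi_0(s)-\psi_1(s)|\le\sum_{s\ge1}\sum_{i\ge0}\frac{\big|\int x^{s-1+i}\,d(\nu_0-\nu_1)\big|}{s!\,i!}\le2e^2x_{\max}^{L+1}.\qquad∎$$
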